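\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ran}{\operatorname{Ran}}

\title[Turnpike property without null controllability]{Turnpike property without null controllability for birth-controlled Lotka--McKendrick models with diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} We consider the linear Lotka--McKendrick equation with diffusion and lifespan $A$, controlled through the births in a set $\omega\subset\Omega$ of positive measure. Outside $\omega$, reproduction is confined to ages in $[a_b,a^*]$ with $a_b>0$. No sign constraint is imposed. We prove the exponential turnpike property for every reproduction number and with no controllability hypothesis. The earlier theorem of Bargo and Simpor\'e assumes null controllability. We show that this fails in every time if, for instance, the fertility is a nonzero function of age and $\Omega\setminus\omega$ contains a ball. In that case, for $A+(n-1)a^*<T<A+na^*$, the logarithm of the cost of reducing the state by a factor $\eps$ is exactly of order $(\log\frac1\eps)^{1/2^n}$. We then require the final state to lie within $\eps$ of a given steady state. The optimal trajectory follows the turnpike except during a final period of length about $a^*\log_2\log\log\frac1\eps$. In the case above, and under mild nondegeneracy and regularity conditions, this length is exact up to a constant, and the given steady state acts as a second, integral, turnpike during that period.

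\noindent{\bf Keywords:} Turnpike property; birth control; lack of null controllability; control cost; population dynamics.

\section{Introduction}

The Lotka--McKendrick equation describes a population through the ages of its members. Births are a natural place to act on it, by sterilization or by the release of newborns. Such an action seldom covers the whole habitat, and the individuals living elsewhere go on reproducing.

When a policy is optimized over a long period, one expects it to stay near the best stationary policy most of the time. This is the turnpike property, which takes its name from mathematical economics \cite{DSS}. We study it for the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_ty+\partial_ay-\Delta y+\mu(a)y=0&\text{in }\Omega\times(0,A)\times(0,T),\\[1mm]
\partial_\nu y=0&\text{on }\partial\Omega\times(0,A)\times(0,T),\\[1mm]
y(x,0,t)=\one_\omega(x)v(x,t)+\int_0^A\beta(x,a)y(x,a,t)\,da&\text{in }\Omega\times(0,T),\\[1mm]
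y(x,a,0)=y_0(x,a)&\text{in }\Omega\times(0,A).
\end{array}\right.
\end{equation}
Here
\begin{itemize}
\item the habitat $\Omega\subset\mathbb R^d$ is bounded, open, connected and smooth, and $A<\infty$ is the lifespan;
\item $y$ is the population density, or its deviation from a reference solution, and may change sign;
\item the control $v$ acts on a measurable set $\omega\subset\Omega$ of positive measure;
\item $\mu$ and $\beta$ are the mortality and fertility rates, and $\pi(a)=\exp(-\int_0^a\mu)$ is the survival probability.
\end{itemize}
The following assumptions hold throughout:
\begin{itemize}
\item[$(H_1)$] $\mu\ge0$ and $\mu\in L^1_{loc}([0,A))$.
\item[$(H_2)$] $0\le\beta\in L^\infty(\Omega\times(0,A))$, and $\beta=0$ on $(\Omega\setminus\omega)\times(0,a_b)$ for some $a_b\in(0,A)$.
\end{itemize}
Let $a^*$ be the smallest number in $[a_b,A]$ such that $\beta=0$ a.e.\ on $(\Omega\setminus\omega)\times(a^*,A)$. It is the last fertile age outside the control region. Two further assumptions are used only where they are stated:
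\begin{itemize}
\item[$(H_3)$] On some open ball $O\subset\Omega\setminus\omega$ one has $\beta(x,a)=\theta(x)\gamma(a)$, where $\theta,\gamma\ge0$ are bounded, $\theta$ is not a.e.\ zero, and $m(s):=\int_{a^*-s}^{a^*}\gamma\pi\,da>0$ for all $s\in(0,a^*)$.
\item[$(H_4)$] $m(s)\ge\exp(-\exp(s^{-\alpha}))$ for some $\alpha>0$ and all small $s$.
\end{itemize}
Assumption $(H_3)$ holds if $\beta$ is a nonzero function of age alone and $\Omega\setminus\omega$ contains a ball. Assumption $(H_4)$ allows $\gamma\pi$ to vanish at $a^*$ like any power of $a^*-a$, or like $\exp(-(a^*-a)^{-p})$.

Bargo and Simpor\'e \cite[Theorem 3.5]{BS} state an exponential turnpike theorem for \eqref{sys}, assuming null controllability and a reproduction number smaller than one. We remove both assumptions. We also show that null controllability fails under $(H_3)$, and we replace it by sharp bounds on the cost of approaching zero. These bounds allow us to treat a constraint on the final state, a question raised in \cite[Section 8]{BS}.

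\section{Well-posedness and admissibility of the birth control}

\noindent{\bf Notation.} Let $X=L^2(\Omega)$, with norm $|\cdot|$ and inner product $(\cdot,\cdot)$, and $H=L^2(0,A;X)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We regard $L^2(\omega)$ as a subspace of $X$, and write $\|v\|_{L^2}$ for the norm of $L^2(0,T;X)$. The operator $\Delta$ is the Neumann Laplacian, and $P_\Lambda$ is the spectral projection of $-\Delta$ on $[0,\Lambda]$. Thus $P_0$ projects onto the constants. The constants $c,C>0$ may change from line to line and never depend on $T$, $\eps$ or $n$. We set
\begin{align*}
\Gamma y&=\int_0^A\beta(\cdot,a)y(a)\,da,&(U(t)y)(a)&=\one_{a>t}\frac{\pi(a)}{\pi(a-t)}e^{t\Delta}y(a-t),\\
(\Pi b)(a)&=\pi(a)e^{a\Delta}b,&(\Phi_tb)(a)&=\one_{a<t}\,\pi(a)e^{a\Delta}b(t-a).
\end{align*}
The operators $\Gamma:H\to X$ and $\Pi:X\to H$ are bounded. The family $U(t)$ is a contraction semigroup on $H$ which vanishes for $t\ge A$. We put $V=\int_0^AU(t)\,dt$.

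It is convenient to allow a birth source $u\in L^2(0,T;X)$ on the whole of $\Omega$. Following the characteristics, we call $y$ a solution with source $u$ and birth rate $b$ if
\begin{equation}\label{mild}
y(t)=U(t)y_0+\Phi_tb,\qquad b=u+\Gamma y .
\end{equation}
System \eqref{sys} is the case $u=v\in L^2(0,T;L^2(\omega))$.

\begin{lemma}
For $y_0\in H$ and $u\in L^2(0,T;X)$, problem \eqref{mild} has a unique solution $y\in C([0,T];H)$, which depends continuously on $(y_0,u)$. With $\sigma=1+2\|\beta\|_\infty$, it satisfies
\begin{gather}
\|y(t)\|^2\le\one_{t<A}\|y_0\|^2+C\int_{(t-A)^+}^t\big(\|y\|^2+|u|^2\big)\,ds,\label{local}\\
\int_0^Te^{-\sigma t}|b(t)|\,dt\le C\big(\|y_0\|+\|u\|_{L^2}\big),\label{L1}\\
\int_0^Ty\,dt+Vy(T)=Vy_0+\Pi\int_0^Tb\,dt.\label{cohort}
\end{gather}
\end{lemma}

\begin{proof}
Problem \eqref{mild} is equivalent to the Volterra equation
\[
b(t)=u(t)+\Gamma U(t)y_0+\int_0^{\min(t,A)}\beta(\cdot,a)\pi(a)e^{a\Delta}b(t-a)\,da .
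\]
Its kernel is bounded by $\|\beta\|_\infty$, so Picard iteration gives a unique $b\in L^2(0,T;X)$, depending continuously on the data. Continuity of translations in $L^2$ gives the continuity of $y$. The two terms of $y(t)$ have disjoint supports in age, and $\|\Phi_tb\|^2\le\int_{(t-A)^+}^t|b|^2$. This proves \eqref{local}. For \eqref{L1}, take norms in the Volterra equation and integrate against $e^{-\sigma t}$; the convolution contributes at most half of the left side. For \eqref{cohort}, extend $b$ by zero after $T$. Then $U(t)y_0+\Phi_tb=U(t-T)y(T)$ for $t>T$, and we integrate $U(t)y_0+\Phi_tb$ over $(0,\infty)$.
\end{proof}

We shall use the following spectral inequality.

\begin{lemma}[Burq--Moyano {\cite[Theorem 1]{BM}}]\label{spec}
If $\omega'\subset\Omega$ has positive measure, there is $C$ such that $|\varphi|\le e^{C\sqrt\Lambda}|\one_{\omega'}\varphi|$ for all $\Lambda\ge1$ and $\varphi\in\Ran P_\Lambda$.
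\end{lemma}

\section{Main Results}

We begin with controllability.

\begin{theorem}[Cost of birth control]\label{thA}
Let $\delta\in(0,a^*)$. For an integer $n\ge1$ and $0<\eps\le1/e$, put $\ell=(\log\frac1\eps)^{1/2^n}$.
\begin{enumerate}
\item If $T\ge A+(n-1)a^*+\delta$, then for every $y_0\in H$ there is a control such that
\[
\|y(T)\|\le\eps\|y_0\|,\qquad\|v\|_{L^2}\le e^{C\ell}\|y_0\|,
\]
where $C$ is independent of $n,T,\eps$ and $y_0$.
\item Assume $(H_3)$, and let $y_0\in H$ be such that $\int_\Omega y_0(x,\cdot)\,dx$ is not a.e.\ zero on $(0,\delta)$. There are $c,\ell_0>0$, independent of $T$ and $\eps$, with the following property. If $T\le A+na^*-\delta$ and $\ell\ge\ell_0$, then every control with $\|y(T)\|\le\eps\|y_0\|$ satisfies
\[
\|v\|_{L^2}\ge e^{c\ell}\|y_0\|.
\]
The constant $c$ is independent of $n$, and so is $\ell_0$ under $(H_4)$.
\item Assume $(H_3)$. A nonnegative $y_0\in H$ can be steered to zero in some finite time if and only if it vanishes on $\Omega\times(0,a^*)$. In particular, \eqref{sys} is not null controllable in any time.
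\end{enumerate}
\end{theorem}

\begin{remark}
Part (3) contradicts \cite[Theorem 3.4(3)]{BS}, which asserts null controllability for $T>A$ from an open set $\omega$. The control proposed there contains a division by $\one_\omega$, and it does not cancel the births outside $\omega$. Under $(H_3)$, the hypothesis of \cite[Theorem 3.5]{BS} is therefore never satisfied.
\end{remark}

Given $N>0$ and any $y_d\in H$, we next minimize
\[
J_1(v)=\frac N2\int_0^T\|y(t)-y_d\|^2dt+\frac12\int_0^T|v(t)|^2dt+\Psi(y(T))
\]
subject to \eqref{sys}. The final cost $\Psi:H\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. We assume that it is finite and continuous at the final state of at least one solution of \eqref{sys}. This includes the linear and quadratic final costs of \cite{BS}.

A \emph{steady pair} is a pair $(y,v)=(\Pi b,v)$ with $b\in X$, $v\in L^2(\omega)$ and $b=v+\Gamma\Pi b$. The static problem is to minimize
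\[
J_2(y,v)=\frac N2\|y-y_d\|^2+\frac12|v|^2
\]
over the steady pairs. We denote the two minimizers by $(y_T,v_T)$ and $(\bar y,\bar v)$, and associated adjoint states by $p_T$ and $\bar p$. They are constructed in Proposition \ref{opt}.

\begin{theorem}[Exponential turnpike property]\label{thB}
Assume only $(H_1)$ and $(H_2)$. There are $C,\nu>0$, independent of $T,y_0,y_d$ and $\Psi$, such that for all $T>0$ and $t\in[0,T]$,
\begin{equation}\label{TP}
\|y_T(t)-\bar y\|+\|p_T(t)-\bar p\|\le C\Big(\|y_0-\bar y\|e^{-\nu t}+\|p_T(T)-\bar p\|e^{-\nu(T-t)}\Big).
\end{equation}
The same bound holds for $|v_T(t)-\bar v|$ for a.e.\ $t<T-A$. For a.e.\ $t>T-A$, it holds after adding to the right side the $X$-norm of $p_T(T)-\bar p$ at age $T-t$.
\end{theorem}

The added term does not appear in \cite{BS}, but it cannot be omitted (Remark \ref{extra}).

Now fix a steady pair $(y_1,v_1)$, for example $(0,0)$ if the aim is eradication, and impose
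\begin{equation}\label{constraint}
\|y(T)-y_1\|\le\eps .
\end{equation}
That is, $\Psi$ is $0$ on this ball and $+\infty$ outside it. By Theorem \ref{thA}, one cannot take $\eps=0$ in general. Moreover, \eqref{TP} involves the multiplier $p_T(T)$ and so gives no information that is uniform in $\eps$. The relevant time scale is
\[
\tau=\tau(\eps)=2A+a^*\Big(2+\log_2\log_2\log\frac1\eps\Big).
\]

\begin{theorem}[Turnpike property with a constrained final state]\label{thC}
Fix $y_0,y_d\in H$ and a steady pair $(y_1,v_1)$. There are $C,\eps_0>0$ such that, for all $\eps\le\eps_0$ and $T\ge\tau(\eps)$, the problem with the constraint \eqref{constraint} has a unique solution, and the following holds with the rate $\nu$ of Theorem \ref{thB}.
\begin{enumerate}
\item For a.e.\ $t\in(0,T-\tau)$,
\begin{equation}\label{TP2}
\|y_T(t)-\bar y\|+|v_T(t)-\bar v|\le C\big(e^{-\nu t}+\sqrt\tau\,e^{-\nu(T-\tau-t)}\big).
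\end{equation}
\item Assume also $(H_3)$ and $(H_4)$, that $\omega$ is open with Lipschitz boundary, and that $v_1\in H^1(\omega)$. Then \eqref{TP2} holds without the factor $\sqrt\tau$, and
\begin{equation}\label{TP3}
\int_{T-\tau}^T\big(\|y_T(t)-y_1\|^2+|v_T(t)-v_1|^2\big)\,dt\le C .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The constant in \eqref{TP3} stays bounded while $\tau\to\infty$. So in case (2) the optimal trajectory has two turnpikes, and it passes from $\bar y$ to $y_1$ at time $T-\tau(\eps)+O(1)$. If $y_1\ne\bar y$, then \eqref{TP3} shows that $\tau$ cannot be replaced in the first assertion of (2) by $\tau-s(\eps)$ with $s(\eps)\to\infty$.
\end{remark}

We now compare these results with earlier work.

Concerning controllability, controls distributed over a range of ages do drive the population to zero, without diffusion \cite{HMT} and with it \cite{MTZ}. For birth controls, Kavian and Traor\'e \cite{KT} prove approximate controllability. According to the account in \cite{BS}, the paper \cite{SNTS} treats low frequencies and long times with a measurable control set. The closest quantitative result that we know concerns the heat equation with one localized impulse. There Phung, Wang and Xu \cite{PWX} obtain the optimal cost $\exp(C\sqrt{\log(1/\eps)})$, the analogue of our case $n=1$. Periodic impulses are studied in \cite{WYY}. Null controllability is known to fail for impulse controls \cite{QW} and for the heat equation with memory \cite{GI}.

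Concerning the turnpike property, exponential estimates for infinite-dimensional systems were obtained in \cite{PZ,TZZ}. Gr\"une, Schaller and Schiela \cite{GSS} derive them from stabilizability and detectability, allowing admissible control operators. Theorem \ref{thB} follows this principle, and its proof borrows their use of exponential weights. What it adds is stabilizability under $(H_1)$--$(H_2)$ and the pointwise bound on the boundary control. The results for a prescribed final state in \cite{TZ,ATZ} assume exact controllability, so they do not cover Theorem \ref{thC}.

In summary, the contributions are:
\begin{itemize}
\item a turnpike theorem for \eqref{sys} that needs neither null controllability nor stability of the free dynamics;
\item a disproof of null controllability under $(H_3)$, with the sharp order of the logarithm of the cost for every $T>A$ outside the sequence $A+na^*$;
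\item a turnpike estimate that is uniform in the final tolerance and, under the assumptions of Theorem \ref{thC}(2), the exit time up to a constant.
\end{itemize}
Theorems \ref{thA}, \ref{thB} and \ref{thC} are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}. Section \ref{s7} lists open problems. Two auxiliary lemmas are proved in Appendix \ref{app}.

\section{Proof of the Bounds on the Cost of Birth Control}\label{s4}

From now on, $L=\log(1/\eps)$.

\subsection{Construction of the control}
As in the method of Lebeau and Robbiano \cite{LR}, we cancel low frequencies and let the others dissipate. We do this for each cohort of newborns, and we square the frequency threshold, up to a constant, after each period $a^*$.

\begin{proposition}\label{up}
Let $\delta>0$. There is $C$ such that, for all $\xi\ge2$ and $y_0\in H$, some control defined on $(0,\infty)$ gives
\begin{align}
\|y(t)\|+|v(t)|&\le e^{C\xi-t}\|y_0\|&&\text{for }t\ge0,\label{up1}\\
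\|y(t)\|&\le C\exp(-\xi^{2^n})\|y_0\|&&\text{for }t\ge A+(n-1)a^*+\delta,\quad n\ge1.\label{up2}
\end{align}
\end{proposition}

\begin{proof}
By Lemma \ref{spec}, $P_\Lambda\one_\omega P_\Lambda$ is invertible on $\Ran P_\Lambda$. For $\Lambda\ge1$, the operator $G_\Lambda=I-\one_\omega(P_\Lambda\one_\omega P_\Lambda)^{-1}P_\Lambda$ has norm at most $e^{C_0\sqrt\Lambda}$. It satisfies $P_\Lambda G_\Lambda=0$, and $G_\Lambda w=w$ outside $\omega$.

Put $a_1=\min(a_b,\delta)$, and choose $\Lambda_*\ge1$ such that
\[
\max\big(1,C_0\sqrt{\Lambda_*}\big)\le a_1\Lambda_*/4,\qquad A\|\beta\|_\infty e^{-a_1\Lambda_*/2}\le1/2 .
\]
For $k\ge1$, let $\Lambda_k=\Lambda_*\xi^{2^k}$ and $I_k=[(k-1)a^*,ka^*)$. Then $C_0\sqrt{\Lambda_k}\le C_0\sqrt{\Lambda_{k+1}}\le a_1\Lambda_k/4$. We prescribe the births by the feedback
\[
b(t)=G_{\Lambda_k}w(t)\quad(t\in I_k),\qquad w(t)=\one_{\Omega\setminus\omega}\Gamma y(t).
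\]
This is a Volterra equation with a locally bounded kernel, so it has a locally bounded solution. The function $v=b-\Gamma y$ vanishes outside $\omega$ and is therefore an admissible control. Since $P_{\Lambda_k}b=0$ on $I_k$,
\begin{equation}\label{diss}
|e^{a\Delta}b(s)|\le e^{-a_1\Lambda_k/2}|w(s)|\qquad(s\in I_k,\ a\ge a_1).
\end{equation}
Only the ages in $[a_b,a^*]$ contribute to $w$. Hence
\[
|w(t)|\le C\one_{t<a^*}\|y_0\|+\|\beta\|_\infty\int_{a_b}^{a^*}\one_{a<t}|e^{a\Delta}b(t-a)|\,da .
\]
By \eqref{diss}, the last term is at most $\frac12\sup_{[0,t]}|w|$. Thus $|w|\le C\|y_0\|$, and $|b|\le e^{C\xi}\|y_0\|$ on $I_1$. For $t\ge ka^*$, the same inequality now gives $|w(t)|\le Ce^{-a_1\Lambda_k/2}\|y_0\|$. Therefore
\begin{equation}\label{bsmall}
|b(t)|\le Ce^{-a_1\Lambda_k/4}\|y_0\|\le C\exp(-\xi^{2^k})\|y_0\|\qquad(t\in I_{k+1}).
\end{equation}
These bounds and \eqref{mild} give \eqref{up1}.

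Let $t\ge A+(n-1)a^*+\delta$. Then $y(t)(a)=\pi(a)e^{a\Delta}b(s)$ with $s=t-a>(n-1)a^*$. If $s\ge na^*$, we use \eqref{bsmall}. Otherwise $s\in I_n$ and $a>A-a^*+\delta\ge a_1$, and we use \eqref{diss}. This proves \eqref{up2}.
\end{proof}

\subsection{Backward propagation of smallness}
The next proposition is the main step of the paper. Its proof is a quantitative argument in the spirit of Titchmarsh's convolution theorem. Smallness of the births below a spatial frequency $\Lambda$ forces their smallness below a frequency of order $\sqrt\Lambda$ one period $a^*$ earlier.

\begin{proposition}\label{low}
Assume $(H_3)$. Let $\delta\in(0,a^*)$ and $\psi\in C_c^1(0,\delta)$. There are $c,C>0$ and, for each $n\ge1$, a number $\ell_0\ge2$ with the following property. Suppose that a solution of \eqref{sys} and a number $M_0>0$ satisfy
\[
T\le A+na^*-\delta,\qquad\|y_0\|+\|v\|_{L^2}\le M_0,\qquad\|y(T)\|\le\eps M_0,\qquad\ell=L^{1/2^n}\ge\ell_0 .
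\]
Then
\begin{gather}
\Big|\int_0^\delta\!\!\int_\Omega\frac{\psi(a)}{\pi(a)}y_0(x,a)\,dx\,da\Big|\le C\big(\ell^{-1/2}\|y_0\|+e^{-c\ell}M_0\big),\label{lowa}\\
\Big|(I-\Delta)^{-1/8}\int_0^Tb\,dt\Big|\le CM_0.\label{lowb}
\end{gather}
Under $(H_4)$, $\ell_0$ can be chosen independent of $n$.
\end{proposition}

Fix a ball $O'$, concentric with $O$ and strictly smaller, such that $\theta$ is bounded below by a positive constant on a set $\omega'\subset O'$ of positive measure. Write $D(R)=\{\lambda\in\mathbb C:\re\lambda\ge0,\ |\lambda|\le R\}$. We need two lemmas, proved in Appendix \ref{app}.

\begin{lemma}\label{cut}
There are $c_0,C>0$ with the following property. For each $\Lambda\ge C$ there is $\chi\in C_c^\infty(O)$, with $0\le\chi\le1$ and $\chi=1$ on $O'$, such that
\[
|(I-P_{\Lambda'})(\chi\varphi)|\le C\exp\big(\sqrt R-c_0(\Lambda\Lambda')^{1/4}\big)|\varphi|\qquad(\Lambda'\ge\Lambda,\ R\ge0,\ \varphi\in\Ran P_R).
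\]
\end{lemma}

\begin{lemma}\label{PL}
Let $f$ be entire with values in a complex Hilbert space, and let $R>0$ and $0<\eta\le1$. Suppose that $|f(\lambda)|\le e^{A\re\lambda}$ on $D(R)$ and $|f|\le e^{A\eta^2R}$ on $[0,R]$. Then $|f(\lambda)|\le e^{6A\eta\re\lambda}$ on $D(\eta R/2)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{low}]
{\bf Step 1: the equation on $O$.} We multiply $y$, $b$ and $v$ by $e^{-\sigma t}$, and $\pi$ and $\psi$ by $e^{-\sigma a}$, keeping the same notation. This replaces $\mu$ by $\mu+\sigma$. It preserves the hypotheses on the solution and the left side of \eqref{lowa}, and it changes $m$ by a bounded factor.

Extend $b$ to the real line by
\[
b(-a)=P_0y_0(a)/\pi(a)\quad(0<a<\delta),\qquad b=0\ \text{ outside }(-\delta,T).
\]
By \eqref{L1}, $\int_{\mathbb R}|b|\le CM_0$. The function $\kappa=\gamma\pi$ is supported in $[a_b,a^*]$. Put $y_0'=y_0-\one_{a<\delta}P_0y_0$ and $z=z_1+z_2$, where
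\[
z_1(t)=\int_0^A\kappa(a)e^{a\Delta}b(t-a)\,da,\qquad z_2(t)=\one_{t>0}\int_0^A\gamma(a)(U(t)y_0')(a)\,da .
\]
For $0<t<T$ we have $z(t)=\int\gamma\,y(t)\,da$, so $b=\theta z$ on $O$. For $t>T$ we have $z(t)=\int\gamma\,U(t-T)y(T)\,da$. This has norm at most $C\eps M_0$ and vanishes for $t>T+a^*$.

Let $B(\lambda)=\int_{\mathbb R}e^{\lambda t}b(t)\,dt$, and define $Z,Z_1,Z_2,\hat\kappa$ from $z,z_1,z_2,\kappa$ in the same way. For real $r\ge0$ we obtain
\begin{equation}\label{lap}
Z_1(r)=\hat\kappa(r+\Delta)B(r),\qquad\|B(r)-\theta Z(r)\|_{L^2(O)}\le CM_0\big(1+\eps e^{(T+a^*)r}\big).
\end{equation}
The function $z_2(t)$ is $e^{t\Delta}$ applied to a vector of norm at most $CM_0$. It vanishes for $t>a^*$, and $P_0z_2$ vanishes for $t>a^*-\delta$. Thus, for $0\le r\le R$,
\begin{equation}\label{Z2}
|Z_2(r)|\le CM_0e^{a^*r},\qquad|P_0Z_2(r)|\le CM_0e^{(a^*-\delta)r},\qquad|(I-P_R)Z_2(r)|\le CM_0 .
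\end{equation}

{\bf Step 2: choice of parameters.} Fix $h\in(0,1/4]$ with $4h<\delta$ and $\operatorname{supp}\psi\subset[h,\delta-3h]$. Let $c_1=\min(1,c_0/(2A))$. Starting from $\Lambda_0=L/(2A)$ and $s_0=na^*-\delta+h$, define for $0\le k<n$
\[
\delta_k=\frac h{4(n-k)^2},\quad\eta_k=\frac{\delta_k}{6A},\quad R_k=c_1\sqrt{\Lambda_k},\quad\Lambda_{k+1}=\frac{\eta_k^2R_k}2,\quad s_{k+1}=s_k-a^*+2\delta_k .
\]
Since $\sum2\delta_k\le h$,
\begin{equation}\label{sk}
h\le s_k-(n-k)a^*+\delta\le2h\qquad(0\le k\le n).
\end{equation}
We have $\Lambda_{k+1}=c_2(n-k)^{-4}\sqrt{\Lambda_k}$ for a constant $c_2>0$. With $c_3=\min((c_2/16)^2,1/(2A))$, induction gives
\begin{equation}\label{Lk}
\Lambda_k\ge c_3(n-k+1)^{-8}\,\ell^{2^{n-k}}\qquad(0\le k\le n).
\end{equation}
Given a constant $C_*\ge\max(16,\sigma)$, we may therefore choose $\ell_0$ so that
\begin{equation}\label{large}
\Lambda_{k+1}\ge C_*\big(1+\delta_k^{-2}+|\log m(\delta_k)|\big)\qquad(0\le k<n).
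\end{equation}
Under $(H_4)$, the bracket is at most $\exp(C(n-k)^{2\alpha})$. In view of \eqref{Lk}, one value of $\ell_0$ then serves for all $n$. The constant $C_*$ is taken large below, independently of $k$ and $n$. Note that $\Lambda_{k+1}\le R_k\le\sqrt{\Lambda_k}$, and hence $\Lambda_k\ge\Lambda_{k+1}^2\ge16\Lambda_{k+1}$.

Put $Q_k=P_{\Lambda_k}$ for $k<n$, and $Q_n=P_0$. We shall prove that, for some $M=CM_0$ with $M\ge M_0+\int|b|$,
\begin{equation}\label{claim}
|Q_kB(\lambda)|\le Me^{s_k\re\lambda}\quad\text{on }D(\Lambda_k),\qquad0\le k\le n.
\end{equation}

{\bf Step 3: the case $k=0$.} If $s_0<t<T$, then $t>0$ and $T-t<A-h$. Since $y(T)(T-t)=\pi(T-t)e^{(T-t)\Delta}b(t)$,
\[
|Q_0b(t)|\le e^{A\Lambda_0}\,|y(T)(T-t)|/\pi(A-h).
\]
We split the integral defining $B$ at $s_0$. On $D(\Lambda_0)$ this gives
\[
|Q_0B(\lambda)|\le e^{s_0\re\lambda}\Big(\int_{\mathbb R}|b|+Ce^{2A\Lambda_0}\eps M_0\Big).
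\]
As $e^{2A\Lambda_0}\eps=1$, this proves \eqref{claim} for $k=0$ and fixes $M$.

{\bf Step 4: from $B$ to $Z$.} Suppose that \eqref{claim} holds up to some index $k<n$. Then $s_k>0$ by \eqref{sk}. Let $R=R_k$ and $r\in[0,R]$. With $Q_{-1}=I$, write
\[
B=Q_kB+\sum_{j=0}^kB^j,\qquad B^j=(Q_{j-1}-Q_j)B .
\]
The part $B^j$ contains only frequencies above $\Lambda_j\ge16^{k-j}\Lambda_k$. By \eqref{claim} if $j\ge1$, and because $T\le s_0+A$ if $j=0$,
\begin{equation}\label{shell}
|B^j(r)|\le Me^{(s_k+(k-j+1)A)r}.
\end{equation}
We now estimate three quantities.

First, for $\Lambda\ge r$, the operator $\hat\kappa(r+\Delta)$ has norm at most $Ce^{-a_b(\Lambda-r)}$ on $\Ran(I-P_\Lambda)$. Since $R\le\sqrt{\Lambda_k}$ and $\Lambda_k$ is large, \eqref{lap}, \eqref{Z2} and \eqref{shell} give
\[
|(I-P_R)Z(r)|\le CMe^{s_kr}\Big(1+\sum_{j=0}^ke^{(k-j+1)AR-a_b\Lambda_j/2}\Big)\le CMe^{s_kr}.
\]

Second, $T+a^*\le s_k+(k+2)A$ and $(k+2)AR\le2A\,16^k\Lambda_k\le L$. So \eqref{lap} gives
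\[
\|B(r)-\theta Z(r)\|_{L^2(O)}\le CMe^{s_kr}.
\]

Third, let $\varphi=P_RZ(r)$, and take $\chi$ from Lemma \ref{cut} with $\Lambda=\Lambda_k$. The choice of $c_1$ gives $(k-j+1)AR\le\frac12c_02^{k-j}\sqrt{\Lambda_k}$. Hence
\begin{align*}
|(B(r),\chi\varphi)|&\le|Q_kB(r)||\varphi|+\sum_{j=0}^k|B^j(r)|\,|(I-P_{\Lambda_j})(\chi\varphi)|\\
&\le CMe^{s_kr+\sqrt R}|\varphi|\Big(1+\sum_{j=0}^ke^{-\frac12c_02^{k-j}\sqrt{\Lambda_k}}\Big)\le CMe^{s_kr+\sqrt R}|\varphi| .
\end{align*}

On $O$ we have $\theta\varphi=B(r)-(B(r)-\theta Z(r))-\theta(I-P_R)Z(r)$. Multiplying by $\chi\varphi$ and using the three estimates, we find
\[
c|\one_{\omega'}\varphi|^2\le\int_O\chi\theta\varphi^2\le CMe^{s_kr+\sqrt R}|\varphi| .
\]
Lemma \ref{spec} then yields
\begin{equation}\label{Zlow}
|P_RZ(r)|\le Me^{s_kr+C\sqrt R}\qquad(0\le r\le R).
\end{equation}

{\bf Step 5: from $Z$ back to $B$.} We have $|Q_{k+1}Z_2(r)|\le CMe^{s_kr}$. This follows from \eqref{sk} and the first bound in \eqref{Z2} if $k\le n-2$, and from the second bound if $k=n-1$. Since $\Lambda_{k+1}\le R$, the bound \eqref{Zlow} therefore also holds for $Q_{k+1}Z_1(r)=\hat\kappa(r+\Delta)Q_{k+1}B(r)$, with a larger $C$. As $\kappa\ge0$,
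\[
\hat\kappa(r-\lambda')\ge m(\delta_k)\,e^{(a^*-\delta_k)r-A\Lambda_{k+1}}\qquad(0\le\lambda'\le\Lambda_{k+1}).
\]
Consequently the function $f(\lambda)=M^{-1}e^{-(s_k-a^*+\delta_k)\lambda}Q_{k+1}B(\lambda)$ satisfies, on $[0,R]$,
\[
\log|f|\le C\sqrt R+|\log m(\delta_k)|+A\Lambda_{k+1}\le2A\Lambda_{k+1}=A\eta_k^2R .
\]
The second inequality uses $\sqrt R=6A\sqrt{2\Lambda_{k+1}}/\delta_k$ and \eqref{large} with $C_*$ large. Also $|f(\lambda)|\le e^{A\re\lambda}$ on $D(R)$, by \eqref{claim} at index $k$. Lemma \ref{PL} gives $|f(\lambda)|\le e^{\delta_k\re\lambda}$ on $D(\eta_kR/2)$, which contains $D(\Lambda_{k+1})$. This is \eqref{claim} at index $k+1$, with the same $M$.

{\bf Step 6: proof of \eqref{lowb}.} The integral over $(0,T)$ of the original, unweighted birth rate differs from $B(\sigma)$ by at most $CM_0$ in norm. We use the decomposition of Step 4 with $k=n-1$ and $r=\sigma\le R_{n-1}$. Since $s_{n-1}\le A$ and $\Lambda_j\ge2^{2^{n-j}}$,
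\[
|(I-\Delta)^{-1/8}B(\sigma)|\le Me^{\sigma A}\Big(1+\sum_{i\ge1}2^{-2^i/8}e^{\sigma Ai}\Big)\le CM_0 .
\]

{\bf Step 7: proof of \eqref{lowa}.} Let $\Lambda=\Lambda_n\ge c_3\ell$, $\zeta(t)=\int_\Omega b(t)\,dx$ and $\hat\zeta=\int_\Omega B\,dx$. Then $|\hat\zeta(\lambda)|\le CMe^{s_n\re\lambda}$ on $D(\Lambda)$ and on the whole imaginary axis. Let $g$ be the centered Gaussian probability density of variance $1/\Lambda$. By Fourier inversion, $(g*\zeta)(t)$ is a constant multiple of
\[
\int_{i\mathbb R}e^{-\lambda t+\lambda^2/(2\Lambda)}\hat\zeta(\lambda)\,d\lambda .
\]
Let $t\ge s_n+h$. We replace the segment $|\im\lambda|\le\Lambda/2$ by the other three sides of the rectangle whose right side lies on $\re\lambda=h\Lambda$. This rectangle is contained in $D(\Lambda)$. On the new contour the integrand is bounded by
\[
CM\exp\Big(-h\re\lambda+\frac{(\re\lambda)^2-(\im\lambda)^2}{2\Lambda}\Big).
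\]
This is at most $CMe^{-h^2\Lambda/2}$ on the right side, and at most $CMe^{-(\im\lambda)^2/(2\Lambda)}$ on the rest, where $|\im\lambda|\ge\Lambda/2$. Hence $|(g*\zeta)(t)|\le CMe^{-c\Lambda}$.

By \eqref{sk}, the support of $\check\psi(t)=\psi(-t)$ lies in $[s_n+h,-h]$. So $\int(g*\check\psi)\zeta=\int\check\psi\,(g*\zeta)$ is bounded by $CMe^{-c\Lambda}$. The part of $\int(g*\check\psi)\zeta$ over $t>0$ obeys the same bound, since $|g*\check\psi|\le Ce^{-c\Lambda}$ there. On $t<0$ we use $|g*\check\psi-\check\psi|\le C\Lambda^{-1/2}$ and $\int_{-\delta}^0|\zeta|\le C\|y_0\|$. We obtain
\[
\Big|\int_{-\delta}^0\check\psi\zeta\,dt\Big|\le C\Lambda^{-1/2}\|y_0\|+CMe^{-c\Lambda},
\]
which gives \eqref{lowa}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
(1) Apply Proposition \ref{up} with $\xi=C'\ell$, where $C'\ge2$. Then $\xi^{2^n}\ge C'L$ and $L\ge1$. So the right side of \eqref{up2} is at most $\eps\|y_0\|$ if $C'$ is large. The bound on $v$ follows from \eqref{up1}.

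(2) Choose $\psi$ so that the left side of \eqref{lowa} is not zero, and take $M_0=\|y_0\|+\|v\|_{L^2}$. For large $\ell$, the term $C\ell^{-1/2}\|y_0\|$ is absorbed by the left side. The claim follows, with a smaller $c$ and a larger $\ell_0$.

(3) If $y_0$ vanishes for $a<a^*$, then $v(t)=-\Gamma U(t)y_0$ is supported in $\omega$. It gives $b=0$ and $y(A)=0$. Otherwise, since $y_0\ge0$, the hypothesis of (2) holds for some $\delta<a^*$. If a control gave $y(T)=0$, we could fix $n$ with $T\le A+na^*-\delta$ and let $\eps\to0$ in (2). This would force $\|v\|_{L^2}=\infty$.
\end{proof}

\section{Proof of the Exponential Turnpike Property}\label{s5}

\subsection{Optimality systems}
Let $g\in H$ and $j\in L^2(0,T;H)$. By the Riesz theorem, there are $p:[0,T]\to H$ with $p(T)=g$ and $q\in L^2(0,T;X)$ such that
\begin{equation}\label{dual}
\langle p(t_2),h(t_2)\rangle+\int_{t_1}^{t_2}\langle j,h\rangle\,dt=\langle p(t_1),h(t_1)\rangle+\int_{t_1}^{t_2}(q,u)\,dt
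\end{equation}
for every solution $h$ on $[t_1,t_2]\subset[0,T]$ with source $u$. Indeed, for $t_2=T$ the left side is a continuous linear form in $(h(t_1),u)$. The function $q$ does not depend on $t_1$, as one sees by taking $h$ and $u$ equal to zero before $t_1$. The case $t_2<T$ follows by subtraction. We call $(p,q)$ the adjoint pair with data $(g,j)$. It is the solution by transposition of the adjoint equation, and $q$ is the trace of $p$ at age zero.

\begin{proposition}\label{opt}
Both minimization problems have unique solutions. There is $g\in\partial\Psi(y_T(T))$ such that the adjoint pair $(p_T,q_T)$ with data $(g,N(y_T-y_d))$ satisfies $v_T=-\one_\omega q_T$. There is a time-independent adjoint pair $(\bar p,\bar q)$, with $j=N(\bar y-y_d)$, such that $\bar v=-\one_\omega\bar q$.
\end{proposition}

\begin{proof}
The functional $J_1$ is proper, strictly convex and lower semicontinuous. It is coercive because $\Psi$ has a continuous affine minorant. So it has a unique minimizer. Since $\Psi$ is finite and continuous at a reachable state, the sum and chain rules for subdifferentials apply \cite[Chapter I, Section 5]{ET}. They give $g\in\partial\Psi(y_T(T))$ such that
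\[
\langle g,h(T)\rangle+\int_0^T\big(N\langle y_T-y_d,h\rangle+(v_T,u)\big)\,dt=0
\]
whenever $h(0)=0$ and $u$ is supported in $\omega$. By \eqref{dual}, this means that $v_T=-\one_\omega q_T$.

The steady pairs correspond to the kernel of $\mathcal L(b,v)=(I-\Gamma\Pi)b-v$ in $X\times L^2(\omega)$. On this kernel $|b|\le|v|+C\|\Pi b\|$. Hence $J_2$ is coercive and strictly convex there, and has a unique minimizer.

The operator $\Gamma\Pi$ is the norm limit, as $s\to0$, of the compact operators $\int_s^A\beta(\cdot,a)\pi(a)e^{a\Delta}da$. So $\Ran\mathcal L$ contains the closed subspace $\Ran(I-\Gamma\Pi)$ of finite codimension, and is closed. Thus $(\ker\mathcal L)^\perp=\Ran\mathcal L^*$, and there is $\bar q\in X$ with
\[
\bar v=-\one_\omega\bar q,\qquad\bar q=\Pi^*\bar f,\qquad\text{where }\bar f=N(\bar y-y_d)+\Gamma^*\bar q .
\]
Put $\bar p=V^*\bar f$. Taking the inner product of \eqref{cohort} with $\bar f$ gives \eqref{dual} for $(\bar p,\bar q)$.
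\end{proof}

Write $\tilde y=y_T-\bar y$, and define $\tilde v,\tilde p,\tilde q$ in the same way. Then $\tilde y$ is a solution with source $\tilde v=-\one_\omega\tilde q$, and $(\tilde p,\tilde q)$ is an adjoint pair with $j=N\tilde y$. From now on, \eqref{dual} is applied to this pair. We put
\[
\rho(t)=N\|\tilde y(t)\|^2+|\tilde v(t)|^2 .
\]

\subsection{Proof of Theorem \ref{thB}}
The theorem is the case $S=T$ of the following lemma.

\begin{lemma}\label{weight}
There are $C,\nu>0$, depending only on the coefficients of \eqref{sys}, on $\Omega,\omega,A$ and on $N$, such that for $0\le t\le S\le T$,
\[
\|\tilde y(t)\|+\|\tilde p(t)\|\le C\big(\|\tilde y(0)\|e^{-\nu t}+\|\tilde p(S)\|e^{-\nu(S-t)}\big).
\]
For a.e.\ $t<S$, $|\tilde v(t)|$ is bounded by the same quantity plus $\one_{S-t<A}|\tilde p(S)(S-t)|$.
\end{lemma}

\begin{proof}
{\bf Step 1: the state and the adjoint state.} In \eqref{dual} on $[t,S]$, take the solution given by Proposition \ref{up} with $\xi=2$, started at time $t$ from an arbitrary unit vector. By \eqref{up1} and the Cauchy--Schwarz inequality,
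\[
\|\tilde p(t)\|^2\le Ce^{-(S-t)}\|\tilde p(S)\|^2+C\int_t^Se^{-(s-t)}\rho(s)\,ds .
\]
By \eqref{local},
\[
\|\tilde y(t)\|^2\le Ce^{-t}\|\tilde y(0)\|^2+C\int_0^te^{-(t-s)}\rho(s)\,ds .
\]
Fix $t_0\in[0,S]$ and $0<\nu\le1/4$. Put
\[
W(t)=e^{-2\nu|t-t_0|},\qquad\mathcal I=\int_0^SW\rho\,dt,\qquad\Theta=W(0)\|\tilde y(0)\|^2+W(S)\|\tilde p(S)\|^2 .
\]
Since $W(t)\le e^{|t-s|/2}W(s)$, the two inequalities give
\[
W(t)\big(\|\tilde y(t)\|^2+\|\tilde p(t)\|^2\big)\le\Xi(t):=C\big(e^{-t/2}+e^{-(S-t)/2}\big)\Theta+C\int_0^Se^{-|t-s|/2}W(s)\rho(s)\,ds .
\]
Both $\sup\Xi$ and $\int_0^S\Xi$ are at most $C(\mathcal I+\Theta)$, with $C$ independent of $\nu$. By \eqref{dual} with $h=\tilde y$, the function $\langle\tilde p,\tilde y\rangle$ is absolutely continuous with derivative $-\rho$. Therefore
\[
\mathcal I=-\big[W\langle\tilde p,\tilde y\rangle\big]_0^S+\int_0^SW'\langle\tilde p,\tilde y\rangle\,dt\le C\sqrt{\Theta(\mathcal I+\Theta)}+C\nu(\mathcal I+\Theta).
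\]
For small $\nu$ this gives $\mathcal I\le C\Theta$. Then $\Xi(t_0)\le C\Theta$, which is the first assertion at $t_0$.

{\bf Step 2: the control.} For an arbitrary $b\in L^2(0,S;X)$, apply \eqref{dual} on $[0,S]$ to $h(t)=\Phi_tb$, whose source is $u=b-\Gamma h$. Use Fubini's theorem and the identity $\tilde y(t+a)(a)=\pi(a)e^{a\Delta}(\tilde v+\Gamma\tilde y)(t)$. With $t^+=\min(t+A,S)$, we obtain for a.e.\ $t$
\begin{equation}\label{trace}
\tilde q(t)=\one_{S-t<A}\,\pi(S-t)e^{(S-t)\Delta}\tilde p(S)(S-t)+N\Sigma_t(\tilde v+\Gamma\tilde y)(t)+\int_0^{t^+-t}\!\pi(a)e^{a\Delta}\big(\beta(\cdot,a)\tilde q(t+a)\big)\,da .
\end{equation}
Here $\Sigma_t=\int_0^{t^+-t}\pi(a)^2e^{2a\Delta}da$ is a nonnegative operator of norm at most $A$. Since $(\tilde q,\tilde v)=-|\tilde v|^2$, the inner product of \eqref{trace} with $-\tilde v(t)$ gives
\[
|\tilde v(t)|\le\one_{S-t<A}|\tilde p(S)(S-t)|+C\|\tilde y(t)\|+C\|\tilde q\|_{L^2(t,t^+;X)} .
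\]
Finally, \eqref{dual} on $[t,t^+]$, with $h(t)=0$ and arbitrary $u$, shows that
\[
\|\tilde q\|_{L^2(t,t^+;X)}\le C\big(\|\tilde p(t^+)\|+\|\tilde y\|_{L^2(t,t^+;H)}\big).
\]
Step 1 now gives the second assertion.
\end{proof}

\begin{remark}\label{extra}
Take $\Psi=\langle g,\cdot\rangle$ with $g=\bar p+a^{-1/4}\in H$. In \eqref{trace} with $S=T$, the first term on the right equals $\pi(T-t)(T-t)^{-1/4}$ for $t>T-A$, and the other terms on the right that do not contain $\tilde v$ are bounded. Restricting to $\omega$, we see that $|\tilde v(t)|\to\infty$ as $t\to T$. So the right side of \eqref{TP} alone cannot bound the control up to the final time.
\end{remark}

\section{Proof of the Turnpike Property with a Constrained Final State}\label{s6}

In this section the constants may depend on $y_0,y_d,y_1$ and $v_1$. We put
\[
e_1=y_1-\bar y,\qquad w_1=v_1-\bar v,\qquad\rho_1=N\|e_1\|^2+|w_1|^2 .
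\]

\begin{proof}[Proof of Theorem \ref{thC}]
We use the solutions $h$ of Proposition \ref{up} with $\xi=2$ and $\delta=a^*$. For $n=\lfloor\log_2\log_2L\rfloor+2$ we have $2^{2^n}\ge L^2$ and $A+na^*\le\tau-A$. So \eqref{up2} gives
\begin{equation}\label{fast}
\|h(t)\|\le Ce^{-L^2}\|h(0)\|\qquad(t\ge\tau-A).
\end{equation}

{\bf Step 1: the energy and the multiplier.} We define a comparison trajectory $y^\sharp$. On $[0,T-\tau]$ it is $\bar y$ plus the above solution starting from $y_0-\bar y$. On $[T-\tau,T]$ it is $y_1$ plus the above solution starting from $y^\sharp(T-\tau)-y_1$. Let $v^\sharp$ be its control. By \eqref{up1} and \eqref{fast}, for small $\eps$,
\[
\|y^\sharp(T)-y_1\|\le\frac\eps2,\qquad E^\sharp:=\int_0^T\big(N\|y^\sharp-\bar y\|^2+|v^\sharp-\bar v|^2\big)\,dt\le\rho_1\tau+C .
\]
In particular $\Psi$ is continuous at $y^\sharp(T)$, and Proposition \ref{opt} applies.

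The vector $p_T(T)$ lies in the normal cone to the ball \eqref{constraint} at $y_T(T)$. This ball contains the ball of radius $\eps/2$ about $y^\sharp(T)$. Hence
\[
\tfrac\eps2\|p_T(T)\|+\langle p_T(T),y^\sharp(T)-y_T(T)\rangle\le0 .
\]
Let $E=\int_0^T\rho\,dt$. By \eqref{dual} with $h=y^\sharp-y_T$,
\[
\langle\tilde p(T),y^\sharp(T)-y_T(T)\rangle=E-\int_0^T\big(N\langle\tilde y,y^\sharp-\bar y\rangle+(\tilde v,v^\sharp-\bar v)\big)\,dt\ge\tfrac12(E-E^\sharp).
\]
Combining the two inequalities, we get
\begin{equation}\label{energy}
E+\eps\|p_T(T)\|\le E^\sharp+4\eps\|\bar p\|\le\rho_1\tau+C .
\end{equation}

{\bf Step 2: proof of (1).} Let $S=T-\tau+A$. In \eqref{dual} on $[S,T]$, take the above solution started from an arbitrary unit vector. By \eqref{fast} and \eqref{energy}, the final term is at most $Ce^{-L^2}(1+\tau e^L)\le C$. With \eqref{up1}, we obtain
\begin{equation}\label{pS}
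\|\tilde p(S)\|^2\le C+C\int_S^Te^{-(s-S)}\rho(s)\,ds .
\end{equation}
By \eqref{energy}, $\|\tilde p(S)\|\le C\sqrt\tau$. Lemma \ref{weight} on $[0,S]$ now gives \eqref{TP2}.

{\bf Step 3: proof of (2).} Let $\ell_0$ be given by Proposition \ref{low} for $\delta=a^*/2$ and any fixed $\psi$. By $(H_4)$, it is independent of $n$. Now let $n$ be the largest integer such that $L^{1/2^n}\ge\ell_0$; it is positive for small $\eps$. Put $\tau'=A+na^*-a^*/2$ and $S'=T-\tau'$. Since $n=\lfloor\log_2\log_2L-\log_2\log_2\ell_0\rfloor$, we have $0\le\tau-\tau'\le C$.

On $[S',T]$, the function $z=y_T-y_1$ solves \eqref{sys} with control $u=v_T-v_1$. Let $b$ be its birth rate. Expanding $\rho$ on this interval gives
\begin{equation}\label{split}
E=E_1+\rho_1\tau'+2Y,
\end{equation}
where
\[
E_1=\int_0^{S'}\rho\,dt+\int_{S'}^T\big(N\|z\|^2+|u|^2\big)\,dt,\qquad Y=\int_{S'}^T\big(N\langle e_1,z\rangle+(w_1,u)\big)\,dt .
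\]
We must bound $Y$ independently of the length $\tau'$. Put $f=Ne_1-\Gamma^*w_1$. From $u=b-\Gamma z$ and \eqref{cohort},
\[
Y=\Big(\Pi^*f+w_1,\int_{S'}^Tb\,dt\Big)+\big\langle f,V(z(S')-z(T))\big\rangle .
\]
The operator $\Pi^*$ maps $H$ into $D((I-\Delta)^{1/2})=H^1(\Omega)$. This follows from the eigenfunction expansion and the bound $\lambda\int_0^Ae^{-2a\lambda}da\le1/2$. In particular $\bar q\in H^1(\Omega)$, so $w_1\in H^1(\omega)$. As $\omega$ is Lipschitz, the extension of $w_1$ by zero belongs to $H^{1/4}(\Omega)=D((I-\Delta)^{1/8})$; see \cite[Section 1.4.4]{Gr}. Thus $\Pi^*f+w_1$ is a fixed element of $D((I-\Delta)^{1/8})$.

We apply \eqref{lowb} to $z$ on $[S',T]$, with $M_0=1+\|z(S')\|+\|u\|_{L^2(S',T;X)}$. This gives $|Y|\le CM_0$. By \eqref{local}, $M_0\le C(1+\sqrt{E_1})$. Together with \eqref{energy} and \eqref{split}, this yields
\[
E_1\le\rho_1(\tau-\tau')+C+C\sqrt{E_1},
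\]
so $E_1\le C$. The interval $[T-\tau,S']$ has bounded length, and \eqref{TP3} follows.

Finally, $\rho\le2\rho_1+2(N\|z\|^2+|u|^2)$ on $[S',T]$. Since $E_1\le C$, the right side of \eqref{pS} is bounded. Lemma \ref{weight} then gives \eqref{TP2} without the factor $\sqrt\tau$.
\end{proof}

\section{Open Problems and Comments}\label{s7}

For an age-dependent fertility, the exponent of the cost and the exit time are governed by the last fertile age $a^*$. The reproduction number and the size of $\omega$ enter only through the constants, as long as the assumptions of Theorems \ref{thA} and \ref{thC} hold. The following questions remain open.
\begin{itemize}
\item The lower bounds use the product structure in $(H_3)$. Does null controllability fail for every $\beta(x,a)$ that is not a.e.\ zero outside $\omega$?
\item What is the cost at the transition times $T=A+na^*$?
\item Can the integral estimate \eqref{TP3} be strengthened to a pointwise exponential estimate?
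\item Does Theorem \ref{thB} survive if individuals outside $\omega$ may reproduce from age zero?
\item The feedback of Proposition \ref{up} produces birth rates with zero spatial mean. What replaces $\tau(\eps)$ if one imposes $y\ge0$?
\end{itemize}

\appendix
\section{Proof of Lemmas \ref{cut} and \ref{PL}}\label{app}

\begin{proof}[Proof of Lemma \ref{cut}]
We use cutoff functions of Ehrenpreis type. Fix a ball $O''$ with $O'\Subset O''\Subset O$. By \cite[Theorem 1.4.2]{Ho}, for every positive nonincreasing sequence $(d_j)$ with a sufficiently small sum there is $\chi\in C_c^\infty(O'')$, with $0\le\chi\le1$ and $\chi=1$ on $O'$, whose derivatives of order $i$ are bounded by $C^i/(d_1\cdots d_i)$. For an integer $p\ge1$, take $d_j=cp/\max(p,j)^2$ with $c$ small; the sum is at most $2c$. If $k\ge p$, the derivatives of $\chi$ of order $i\le2k$ are then bounded by $(Ck^2/p)^i$.

For $\varphi\in\Ran P_R$, the function $\cosh(s\sqrt{-\Delta})\varphi$ is harmonic in $\Omega\times(-1,1)$, and its $L^2$ norm there is at most $2e^{\sqrt R}|\varphi|$. By the interior estimates for harmonic functions, the derivatives of $\varphi$ of order $i\le2k$ are bounded on $O''$ by $C(Ck)^ie^{\sqrt R}|\varphi|$. Since $k\le k^2/p$, the Leibniz formula gives a constant $C_1$ such that
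\[
|(I-P_{\Lambda'})(\chi\varphi)|\le(\Lambda')^{-k}|\Delta^k(\chi\varphi)|\le C\Big(\frac{C_1k^2}{p\sqrt{\Lambda'}}\Big)^{2k}e^{\sqrt R}|\varphi| .
\]
Choose $p=\lfloor\sqrt\Lambda/(eC_1)\rfloor$ and $k=\lfloor(p\sqrt{\Lambda'}/(eC_1))^{1/2}\rfloor$. For large $\Lambda$ we have $k\ge p\ge1$ and $2k\ge c_0(\Lambda\Lambda')^{1/4}$. The bracket is at most $1/e$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{PL}]
In this proof $\pi$ is the usual constant. The harmonic measure of the arc in the upper half of the unit disc is
\[
\mathcal H(w)=\frac2\pi\arctan\frac{2\im w}{1-|w|^2}.
\]
It satisfies $\mathcal H(w)\le\frac4\pi\arctan|w|\le2|w|$, and $\mathcal H(w)\le2\im w$ if $|w|\le1/2$.

Consider the upper half of $D(R)$. The subharmonic function $\log|f|$ is at most $A\eta^2R$ on its two straight sides and at most $AR$ on its arc. By the maximum principle,
\[
\log|f(\lambda)|\le A\eta^2R+AR\,\mathcal H(\lambda^2/R^2)\le A\eta^2R+2A|\lambda|^2/R .
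\]
The lower half is treated in the same way. Hence $\log|f|\le3A\eta^2R$ on $D(\eta R)$. Moreover, $\log|f|\le0$ on the diameter of this half-disc. A second use of the maximum principle gives, for $\lambda\in D(\eta R/2)$,
\[
\log|f(\lambda)|\le3A\eta^2R\;\mathcal H\Big(\frac{i\lambda}{\eta R}\Big)\le6A\eta\re\lambda .\qedhere
\]
\end{proof}

\end{document}
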